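# Calibrated forecasting and the continuum hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic forecaster can be well calibrated on every sequence of observations from a compact metric space, that is, whenever each observation is described by countably many bounded numbers. This paper determines how far countability can be relaxed. Calibration remains possible when an observation has $\aleph_1$ coordinates, with rates that do not depend on the observations, although it is then no longer a law of probability. With $\aleph_2$ coordinates such rates are impossible, and if $\aleph_2\le2^{\aleph_0}$, so is calibration itself. In particular, arbitrary bounded curves can be forecast so that all finite-dimensional distributions are calibrated if and only if the continuum hypothesis holds.

## 1 Introduction

Vovk ([20], Theorem 3) constructs a forecasting strategy that passes every continuous test of calibration and resolution, whatever the observations. He assumes that the data and observation spaces are locally compact and metrizable. For compact spaces, metrizability means that there are essentially only countably many tests. They can then be merged into one, and the method of defensive forecasting defeats that one.

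We ask whether countability is needed on the side of the observations. Suppose that each observation is an arbitrary curve $y:[0,1]\to[0,1]$. A forecast is then a stochastic process, given by its finite-dimensional distributions. A user looks at finitely many points of the curve and checks that the forecasts for those points are calibrated. Any countable set of users can be satisfied. Can all of them be satisfied at once?

This turns out to be equivalent to the continuum hypothesis (CH), the statement $2^{\aleph_0}=\aleph_1$. The equivalence follows from two theorems of ordinary set theory (ZFC): a construction for $\aleph_1$ coordinates and a lower bound for $\aleph_2$ coordinates.

Deterministic calibration with continuous tests was developed in [12, 21, 10]. Earlier results for large families of tests cover countable families, or almost all tests with respect to a measure [15, 18], reproducing kernel Hilbert spaces [20], and classes that can be learned on-line [7]. The high-dimensional algorithms of [17, 8, 9] forecast averages of past observations, which make sense for any number of coordinates, but these algorithms are randomized. We know of no earlier result that settles deterministic calibration for an uncountable product.

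Set theory has appeared in related problems. Ben-David et al. [1] found a statistical learning problem that is solvable if and only if $2^{\aleph_0}<\aleph_\omega$. Dekel and Feinberg [5] used CH to construct a non-manipulable test of forecasts, but there the hypothesis proved unnecessary [16]. The combinatorial difference between $\aleph_1$ and $\aleph_2$ that we use goes back to Sierpiński [19] and to Erdős and Hajnal [6].

Section 2 states the results, Section 3 gives the construction, and Section 4 proves the lower bounds. Section 5 shows that the property achieved in Section 3 is not a law of probability.

## 2 Calibration with uncountably many coordinates

Throughout, the data space $\mathbf X$ is a non-empty metric compact, possibly a single point. The observation space $\mathbf Y$ is a compact Hausdorff space, and $\mathcal P(\mathbf Y)$ is the space of Radon probability measures on $\mathbf Y$ with the topology of weak convergence. We use the protocol of [20].

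**Forecasting protocol**

FOR $n=1,2,\dots$:
 Reality announces $x_n\in\mathbf X$.
 Forecaster announces $P_n\in\mathcal P(\mathbf Y)$.
 Reality announces $y_n\in\mathbf Y$.
END FOR.

A *situation* is a sequence $(x_1,y_1,\dots,x_{n-1},y_{n-1},x_n)$, and a *strategy* is any function from situations to $\mathcal P(\mathbf Y)$. A *test* is a continuous function $f:\mathbf X\times\mathcal P(\mathbf Y)\times\mathbf Y\to\mathbb R$. Set
$$
\Delta_nf:=f(x_n,P_n,y_n)-\int f(x_n,P_n,y)\,P_n(\mathrm dy).
$$
A strategy is *calibrated* if
$$
\lim_{N\to\infty}\frac1N\sum_{n=1}^N\Delta_nf=0 \tag{1}
$$
for every test and every sequence of Reality's moves. (This is called calibration-cum-resolution in [20].) It is *uniformly calibrated* if, for each test, the convergence is uniform in Reality's moves.

### Main results

Fix a metric compact $K$ with at least two points, and let $\mathbf Y=K^T$ with the product topology. An element of $\mathcal P(K^T)$ is the same thing as a consistent family of finite-dimensional distributions. By the Stone–Weierstrass theorem, a strategy is calibrated if and only if its marginal forecasts are calibrated for each finite set of coordinates. Theorem 3 of [20] covers countable $T$.

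**Theorem 1.** *If $|T|\le\aleph_1$, there is a uniformly calibrated strategy for $K^T$.*

**Theorem 2.** *If $|T|\ge\aleph_2$, there is no uniformly calibrated strategy for $K^T$. If in addition CH fails, there is no calibrated strategy for $K^T$.*

So for $|T|\le2^{\aleph_0}$, either kind of calibration is possible exactly when $|T|\le\aleph_1$.

**Corollary 1.** *A calibrated strategy for $[0,1]^{[0,1]}$ exists if and only if CH holds. Its existence is therefore independent of ZFC, provided ZFC is consistent.*

### Limits that do not depend on CH

The construction for Theorem 1 uses transfinite recursion and the product structure of $\mathbf Y$. The next theorem shows that neither feature is accidental.

Call a forecast on $K^{[0,1]}$ *measurable* if the expectation of $g(y(t_1),\dots,y(t_l))$ is a Lebesgue measurable function of $(t_1,\dots,t_l)$ for every $l$ and every continuous $g$. Recall also that the Radon probability measures on the Stone–Čech compactification $\beta\mathbb N$ correspond to the finitely additive probabilities on all subsets of $\mathbb N$.

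**Theorem 3.** *(a) No strategy for $K^{[0,1]}$ whose forecasts are all measurable is calibrated. (b) No strategy for $\beta\mathbb N$ is calibrated, even if Reality announces only integers.*

Under CH, $\beta\mathbb N$ is a closed subspace of $\{0,1\}^{\omega_1}$. In that case Theorem 1 does not extend to closed subspaces.

### Reduction to binary coordinates

**Lemma 1.** *Let $\kappa:\mathbf Y\to\mathcal P(\mathbf Y')$ be a continuous map whose range contains all point masses. If $\mathbf Y$ has a calibrated, or uniformly calibrated, strategy, then so does $\mathbf Y'$.*

**Proof.** On observing $y_n'$, give the strategy for $\mathbf Y$ a point $y_n$ with $\kappa(y_n)=\delta_{y_n'}$. Announce the forecasts $P_n\kappa:=\int\kappa(y)P_n(\mathrm dy)$. For a test $f'$ on $\mathbf Y'$, put
$$
f(x,P,y):=\int f'(x,P\kappa,y')\,\kappa(y)(\mathrm dy').
$$
This function is continuous when $f'(x,Q,y')=g(x,Q)h(y')$, and hence for every $f'$ by uniform approximation. Finally, $\Delta_nf'=\Delta_nf$. ∎

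Every non-empty metric compact is a continuous image of $\{0,1\}^{\mathbb N}$. So it suffices to prove Theorem 1 for $\{0,1\}^{\omega_1}$.

For the lower bounds, take a continuous $\phi:K\to[0,1]$ attaining the values 0 and 1. Given $T'\subseteq T$, let $\kappa(y)$ be the product measure on $\{\pm1\}^{T'}$ under which coordinate $t$ equals 1 with probability $\phi(y(t))$. This reduces Theorem 2 to $\{\pm1\}^T$ with $|T|=\aleph_2$. It preserves measurability, and so reduces Theorem 3(a) to $\{\pm1\}^{[0,1]}$.

## 3 Adding one coordinate at a time

In this section $\mathbf Y=\{0,1\}^{\omega_1}$. We add the coordinates in order and never change the forecasts for the old ones.

The difficulty is that the old coordinates must stay calibrated conditionally on the new forecasts. We will therefore assemble the new forecasts, over long stretches of time, from quantities on which the old coordinates are already calibrated. But calibrating the new coordinate requires solving a fixed-point problem, and its solutions need not depend continuously on the old forecasts. For this reason each stage will also keep a supply of approximate solutions to all the fixed-point problems that later stages may pose.

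### Forecasting systems

A *process* is a function $a$ from situations to $[0,1]$, and $a_n$ denotes its value in round $n$. A sequence $e_n$, where $e_n$ is determined by Reality's moves in the first $n$ rounds, is *negligible* if $N^{-1}\sum_{n\le N}e_n\to0$ uniformly in those moves. Linear combinations and uniform limits of negligible sequences are negligible.

A *cylinder below $\alpha$* is a subset of $\mathbf Y$ determined by finitely many coordinates smaller than $\alpha$. A *system of level* $\alpha<\omega_1$ consists of a finitely additive probability $P_n$ on these cylinders in each situation, together with a countable set $\mathcal A$ of processes, such that:

- **(S1)** For every cylinder $C$ below $\alpha$, the process $P_n(C)$ is in $\mathcal A$.
- **(S2)** For every such $C$, every $a\in\mathcal A^l$ and every continuous $h:[0,1]^l\to\mathbb R$, the sequence $h(a_n)\bigl(\mathbb I_C(y_n)-P_n(C)\bigr)$ is negligible.
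- **(S3)** For every $a\in\mathcal A^l$, every continuous $\Phi:[0,1]^l\times[0,1]^d\to[0,1]^d$ and every $\epsilon>0$, there is $b\in\mathcal A^d$ such that $\|\Phi(a_n,b_n)-b_n\|_\infty\le\epsilon$ in all situations from some round on.

One system *extends* another if its forecasts extend those of the other and its set of processes contains that of the other.

**Lemma 2.** *Every system of level $\alpha<\omega_1$ extends to a system of level $\alpha+1$.*

**Proof.** *Step 1: variables.* We first name the processes of the new system. Introduce countably many variables with values in $[0,1]$:

- an *old* variable for each process in $\mathcal A$;
- a variable $r_C$ for each cylinder $C$ below $\alpha+1$;
- finite blocks $w_1,w_2,\dots$ of auxiliary variables.

Each block $w_j$ comes with an equation $w_j=\Phi_j$, where $\Phi_j$ is a continuous function of finitely many variables. The blocks are created as follows. For all $l,d$ fix a countable dense set of continuous maps $[0,1]^{l+d}\to[0,1]^d$. For each such map $\Phi$ and each $l$-tuple $z$ of existing variables, create a block $w$ of length $d$ with the equation $w=\Phi(z,w)$. Repeat this countably many times, so that every finite tuple of variables is eventually treated.

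List as $(h_i,C_i)$, $i=1,2,\dots$, all pairs consisting of a monomial in the variables (possibly the constant 1) and a cylinder below $\alpha+1$.

*Step 2: the problem of order $m$.* Fix $m\ge1$ and put $\epsilon:=2^{-m}$. Choose a finite $F\subseteq\alpha$ such that the coordinates in $F\cup\{\alpha\}$ determine $C_1,\dots,C_m$ and every $C$ for which $r_C$ occurs in $h_1,\dots,h_m,\Phi_1,\dots,\Phi_m$. Identify each $\pi\in\Omega:=\{0,1\}^F$ with the cylinder it defines.

For $q\in[0,1]^\Omega$, extend $P_n$ to the cylinders below $\alpha+1$ by
$$
P_n^q\bigl(B\cap\{y(\alpha)=1\}\bigr):=\sum_{\pi\in\Omega}P_n(B\cap\pi)\,q(\pi),
$$
where $B$ is any cylinder below $\alpha$. If $C$ is determined by $F\cup\{\alpha\}$, write $C(\pi,s)$ for its indicator, extended affinely from $s\in\{0,1\}$ to $s\in[0,1]$, and put $\dot C(\pi):=C(\pi,1)-C(\pi,0)$. Then
$$
P_n^q(C)=\sum_\pi P_n(\pi)\,C(\pi,q(\pi)). \tag{2}
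$$

Given a situation, $q$ and $w=(w_1,\dots,w_m)$, assign values to the other variables as follows. The old variables take the current values of their processes, $r_C:=P_n^q(C)$, and $w_j:=0$ for $j>m$. For $i,j\le m$, denote the resulting values of $h_i$ and $\Phi_j$ by $h_{i,n}(q,w)$ and $\Phi_{j,n}(q,w)$.

By (S1) and (2), these are fixed continuous functions of $(q,w)$ and of finitely many processes in $\mathcal A$. (To define them on a whole cube, truncate the sum in (2) at 1.)

For $\theta\in\mathbb R^m$ with $\|\theta\|_1\le1$, set
$$
G_n^\theta(q,w,\pi):=\sum_{i=1}^m\theta_i\,h_{i,n}(q,w)\,\dot C_i(\pi)\in[-1,1].
$$
With $[\cdot]$ denoting the nearest point of $[0,1]$, consider the equations
$$
q(\pi)=\bigl[q(\pi)+G_n^\theta(q,w,\pi)\bigr]\quad(\pi\in\Omega),\qquad w_j=\Phi_{j,n}(q,w)\quad(j\le m). \tag{3}
$$
By (S3), there are tuples $q^\theta,w^\theta$ of processes *in $\mathcal A$* that satisfy (3) to within $\epsilon$ from some round on. From that round on,
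$$
G_n^\theta(q_n^\theta,w_n^\theta,\pi)\,\bigl(s-q_n^\theta(\pi)\bigr)\le\epsilon\qquad(\pi\in\Omega,\ s\in\{0,1\}). \tag{4}
$$
Indeed, $G(s-q)\le\min(G,1-q)=[q+G]-q$ when $G\ge0$, and the case $G\le0$ is symmetric.

Let $\pi_n$ be the restriction of $y_n$ to $F$. Abbreviating $q:=q_n^\theta$ and $h:=h_{i,n}(q_n^\theta,w_n^\theta)$, we have for $i\le m$
$$
h\,\bigl(\mathbb I_{C_i}(y_n)-P_n^q(C_i)\bigr)=\xi_{i,n}^\theta+e_{i,n}^\theta, \tag{5}
$$
where
$$
\xi_{i,n}^\theta:=h\,\dot C_i(\pi_n)\bigl(y_n(\alpha)-q(\pi_n)\bigr),\qquad
e_{i,n}^\theta:=\sum_\pi h\,C_i(\pi,q(\pi))\bigl(\mathbb I_\pi(y_n)-P_n(\pi)\bigr).
$$
The vector $\xi_n^\theta$ lies in $[-1,1]^m$, and (4) gives $\langle\theta,\xi_n^\theta\rangle\le\epsilon$. For each fixed $\theta$ and $i$, the sequence $e_{i,n}^\theta$ is negligible by (S2).

Let $\Theta$ be a finite $\epsilon$-net in the unit ball of $(\mathbb R^m,\|\cdot\|_1)$. Choose $k_m\ge m$ so large that the following hold for all $\theta\in\Theta$ and all moves of Reality: the equations (3) are satisfied to within $\epsilon$ for $n>2^{k_m}$, and
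$$
\Bigl|\sum_{n\le N}e_{i,n}^\theta\Bigr|\le\frac{\epsilon^2N}2\qquad(N\ge2^{k_m},\ i\le m). \tag{6}
$$
We may assume $k_1<k_2<\cdots$.

*Step 3: the new system.* In rounds $n\le2^{k_1}$ use $q\equiv1/2$ and set all auxiliary variables to 0.

For $k_m\le k<k_{m+1}$, use the problem of order $m$ in the rounds $2^k<n\le2^{k+1}$. Divide these rounds into $1/\epsilon$ consecutive *windows* of length $\epsilon2^k$. Throughout each window use $q_n^\theta,w_n^\theta$ for a single $\theta\in\Theta$, chosen as follows. Let $S_\nu$ be $2^{-k}$ times the sum of the vectors $\xi_n^\theta$ incurred in the first $\nu$ windows. Then $S_0=0$ and $\|S_\nu\|_1\le m$. For the next window choose $\theta\in\Theta$ with $\|\theta-S_\nu/m\|_1\le\epsilon$.

This defines the new forecasts and the values of all variables in every situation. Let $\mathcal A'$ be the resulting set of processes. It contains $\mathcal A$ and satisfies (S1). It satisfies (S3) because the error in each equation $w_j=\Phi_j$ tends to zero uniformly and the maps used in Step 1 are dense.

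*Step 4: calibration.* We use the quadratic potential of [2] and of [20], Lemma 4. Write $S_{\nu+1}=S_\nu+\epsilon\bar\xi$, where $\bar\xi$ is the mean of $\xi_n^\theta$ over the window. The choice of $\theta$ gives $\langle S_\nu,\bar\xi\rangle\le2m\epsilon$, and so
$$
\|S_{\nu+1}\|_2^2\le\|S_\nu\|_2^2+5m\epsilon^2.
$$
Hence $\|S_\nu\|_2\le\sqrt{5m\epsilon}$ for all $\nu\le1/\epsilon$.

By (6), the sum of $e_{i,n}^\theta$ over a window is at most $2\epsilon^22^k$ in absolute value. An incomplete window contributes at most $\epsilon2^k$ to the sum of (5). Therefore, for $i\le m$, the sum of (5) over any initial segment of $(2^k,2^{k+1}]$ is at most
$$
\bigl(\sqrt{5m\epsilon}+3\epsilon\bigr)2^k
$$
in absolute value. The factor in parentheses tends to zero as $k\to\infty$. Summing over $k$ gives (S2) for every monomial, and polynomial approximation gives it for every continuous $h$. ∎

### Proof of Theorem 1

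At level 0 the only cylinders are $\emptyset$ and $\mathbf Y$, so (S2) is trivial. Start with the constant processes 0 and 1 and the processes $u(x_n)$, where $u$ runs over a countable family of continuous functions $\mathbf X\to[0,1]$ separating points. For each tuple $a$ of existing processes and each $\Phi$ in the countable dense sets above, add processes $b$ with $\Phi(a_n,b_n)=b_n$ in every situation. They exist by Brouwer's theorem. Repeating this countably many times gives a system of level 0.

Now build an increasing chain of systems of all levels $\alpha<\omega_1$, using Lemma 2 at successors and taking unions at limits. A limit below $\omega_1$ has countably many predecessors, so the union has countably many processes. Each instance of (S1)–(S3) involves finitely many processes and coordinates, so the union is a system.

In every situation the chain defines a finitely additive probability on all cylinders, and hence a Radon measure $P_n$. By (S1) and (S2), the convergence (1) is uniform whenever $f$ is the product of a cylinder indicator $\mathbb I_C(y)$ and a monomial in the functions $u(x)$ and the cylinder probabilities $P(B)$. By the Stone–Weierstrass theorem, such $f$ span a dense subspace of the space of tests. ∎

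## 4 Lower bounds

In this section $\mathbf Y=\{\pm1\}^T$. Reality always announces the same datum, which we omit.

We first prove a lower bound for a finite horizon. Calibration on sufficiently many coordinates will force the forecasts to be close to weighted averages of past observations, with the same weights for all coordinates. It will also force the matrix of weights to behave like an orthogonal projection. The next lemma shows that these two properties are incompatible.

### Triangular matrices

The proof adapts Kun's method of decomposing a graph into expanders [14].

**Lemma 3.** *Let $Q$ be a non-negative $N\times N$ matrix with row and column sums at most 1, and with $Q(n,s)=0$ for $s\ge n$. Put $\eta:=10^{-6}$. If*
$$
|\langle Qa,\,b-Qb\rangle|\le\eta N\qquad\text{for all }a,b\in[-1,1]^N,
$$
*then the entries of $Q$ sum to less than $3N/4$.*

**Proof.** Put $B(a,b):=\langle Qa,b-Qb\rangle$ and
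$$
A(a,b):=\langle Qa,b\rangle-\langle a,Qb\rangle=B(a,b)-B(b,a).
$$
Thus $|A(a,b)|\le2\eta N$ for $a,b\in[-1,1]^N$. For such $a$, the vector $q:=(Q+Q^{\mathsf T})a/2$ lies in $[-1,1]^N$ and satisfies
$$
\mathcal E(q):=\sum_{n,s}Q(n,s)\bigl(q(n)-q(s)\bigr)^2\le2\langle q,q-Qq\rangle=2B(a,q)-A(a,q-Qq)\le6\eta N. \tag{7}
$$

For $S\subseteq\{1,\dots,N\}$ let
$$
w(S):=\sum_{n,s\in S}Q(n,s),\qquad \partial S:=\sum_{n,s}Q(n,s)\,|\mathbb I_S(n)-\mathbb I_S(s)|.
$$
Call $S$ *heavy* if it is non-empty and $w(S)\ge|S|/2$. A heavy set has at least two elements.

We construct sets $U_1,U_2,\dots$ in turn. If the complement of $U_1\cup\dots\cup U_{j-1}$ has no heavy subset, call it $Z$ and stop. Otherwise let $S_j$ be a heavy subset of it of least cardinality, and put
$$
q_j:=(Q+Q^{\mathsf T})\mathbb I_{S_j}/2,\qquad U_j:=\{n: q_j(n)>\theta_j\},
$$
where $\theta_j\in[1/8,1/4]$ is chosen to minimize $\partial U_j$.

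For $n\in S_j$, minimality gives $2q_j(n)=w(S_j)-w(S_j\setminus\{n\})>1/2$. Hence $S_j\subseteq U_j$, the sets $S_j$ are disjoint, and the construction stops. Also $|U_j|\le8\sum_nq_j(n)\le8|S_j|$.

Apply (7) to $a=\sum_j\pm\mathbb I_{S_j}$ and average over independent random signs. This gives $\sum_j\mathcal E(q_j)\le6\eta N$. Averaging over the threshold gives
$$
\partial U_j\le8\sum_{n,s}Q(n,s)\,|q_j(n)-q_j(s)|\;\mathbb I\{\max(q_j(n),q_j(s))>1/8\}.
$$
Since $\sum_jq_j\le1$, for each $(n,s)$ the last indicator is non-zero for at most 16 values of $j$. By the Cauchy–Schwarz inequality,
$$
\sum_j\partial U_j\le8\sqrt{16N}\sqrt{6\eta N}=32\sqrt{6\eta}\,N.
$$
The sets $V_j:=U_j\setminus(U_1\cup\dots\cup U_{j-1})$, together with $Z$, partition $\{1,\dots,N\}$. Any two indices in different parts are separated by some $U_j$. So the entries joining different parts sum to at most $32\sqrt{6\eta}\,N$.

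As $|V_j|\le16(|S_j|-1)$, we can cut $V_j$ into 16 consecutive pieces $V_{j,1},\dots,V_{j,16}$, possibly empty, each smaller than $S_j$. Neither these pieces nor $Z$ are heavy. So the entries inside them sum to at most $N/2$.

It remains to count the entries joining $V_{j,l}$ to $V_{j,l'}$ for $l<l'$. Since $Q$ is triangular, their sum is $A(\mathbb I_{V_{j,l}},\mathbb I_{V_{j,l'}})$. With independent random signs $\sigma_j$,
$$
\sum_jA(\mathbb I_{V_{j,l}},\mathbb I_{V_{j,l'}})=\mathbb E\,A\Bigl(\sum_j\sigma_j\mathbb I_{V_{j,l}},\ \sum_j\sigma_j\mathbb I_{V_{j,l'}}\Bigr)\le2\eta N.
$$
There are 120 pairs $l<l'$. The sum of all entries is therefore at most $(1/2+32\sqrt{6\eta}+240\eta)N<3N/4$. ∎

### A finite horizon

Consider a pair $(u,v)$, where $u=(t_1,t_2,t_3)$ is a triple of coordinates and $v$ is a fourth coordinate, all distinct. Its *basic tests* are the 16 indicators of the possible values of $(y(t_1),y(t_2),y(t_3),y(v))$ and the test
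$$
f(P,y):=y(t_2)\int y'(t_1)\,P(\mathrm dy').
$$
Working with such pairs, rather than with arbitrary tuples of coordinates, is what will give the sharp threshold $\aleph_2$.

A set $D\subseteq\mathbf Y$ *shatters* a finite set of coordinates if its elements realize all sign patterns on that set. Put $\delta:=10^{-10}$.

**Lemma 4.** *Let $N\ge10^8$ and $M:=N^2+N$. Let $L$ be a set of $8^M$ triples of coordinates and $R$ a set of $2^M$ coordinates. Suppose that all these coordinates are distinct and that $D$ shatters them. Against any strategy, Reality has $N$ moves in $D$ such that*
$$
\Bigl|\sum_{n=1}^N\Delta_nf\Bigr|>\delta N
$$
*for some basic test $f$ of some pair in $L\times R$.*

**Proof.** Let $\Sigma:=\{\pm1\}^M$. Label $R$ bijectively by $\Sigma$ and $L$ bijectively by $\Sigma^3$, so that every coordinate involved has a label in $\Sigma$. For $i\le M$, choose $z_i\in D$ that takes the value $a_i$ at each coordinate labelled $a$.

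The restriction of any $y\in\mathbf Y$ to $R$ is a Boolean function $\chi_y:\Sigma\to\{\pm1\}$. Write its Fourier expansion as $\chi_y(a)=\sum_S\hat\chi_y(S)a^S$, where $a^S:=\prod_{i\in S}a_i$. Define
$$
p_n(a):=\int\chi_y(a)\,P_n(\mathrm dy),\qquad\tau_n(i):=\int\hat\chi_y(\{i\})^2\,P_n(\mathrm dy).
$$
By Parseval's identity, $\sum_i\tau_n(i)\le1$.

In round $s$, Reality announces $z_{i_s}$, where $i_s$ is an index not used before that satisfies
$$
\sum_{n\le s}\tau_n(i_s)\le1/N. \tag{8}
$$
Such an index exists because more than $N^2$ indices are unused. Suppose that all the sums in the statement are at most $\delta N$ in absolute value. We will contradict Lemma 3.

*Step 1: consequences of the basic tests.* Put $\epsilon:=10^{-8}$. We claim that, for all $a,b,c\in\Sigma$,
$$
\Bigl|\sum_n\bigl(a_{i_n}-p_n(a)\bigr)\Bigr|\le\epsilon N,\qquad\Bigl|\sum_np_n(a)\bigl(b_{i_n}-p_n(b)\bigr)\Bigr|\le\epsilon N, \tag{9}
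$$
and that
$$
\sum_nP_n\bigl\{y:(\chi_y(a),\chi_y(b),\chi_y(c))\in E\bigr\}\le\epsilon N \tag{10}
$$
whenever $E\subseteq\{\pm1\}^3$ contains none of the triples $(a_i,b_i,c_i)$.

The indicator tests bound the first sum in (9) by $16\delta N$.

Next, a coordinate of a triple in $L$ always agrees in Reality's moves with the coordinate in $R$ that has the same label. So the forecast probabilities that they disagree sum to at most $8\delta N$. The absolute differences between their forecast means therefore sum to at most $16\delta N$.

Now take the triple labelled $(a,b,c)$. Its last basic test bounds the second sum in (9) by $(1+2\cdot16+16)\delta N$. Its indicator tests bound the sum in (10) by $(16+3\cdot8)\delta N$. This proves the claim.

*Step 2: the forecasts are nearly linear.* We use the linearity test of Blum, Luby and Rubinfeld [4] and a calculation of Kalai [13].

Fix $a$, and apply (10) to $(a,b,ab)$, with $E$ the set of patterns whose product is $-1$. For uniformly random $b$, we have $\mathbb E_b\,\chi_y(b)\chi_y(ab)=\sum_S\hat\chi_y(S)^2a^S$. Averaging over $b$ gives
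$$
\sum_n\int\Bigl|\chi_y(a)-\sum_S\hat\chi_y(S)^2a^S\Bigr|\,P_n(\mathrm dy)\le2\epsilon N.
$$

Next let $W_y:=\sum_i\hat\chi_y(\{i\})^2$. Draw the triples $(a_i,b_i,c_i)$ independently and uniformly from the six non-constant patterns. Within a triple, the signs have mean 0 and pairwise correlation $-1/3$. Hence the probability that $\chi_y(a)=\chi_y(b)=\chi_y(c)$ is
$$
\frac14+\frac34\sum_S\Bigl(-\frac13\Bigr)^{|S|}\hat\chi_y(S)^2\ \ge\ \frac14-\frac{W_y}4-\frac{1-W_y}{36}=\frac29(1-W_y).
$$
Applying (10) with $E$ the two constant patterns gives $\sum_n\int(1-W_y)P_n(\mathrm dy)\le4.5\,\epsilon N$. The two estimates together show that, for every $a\in\Sigma$,
$$
\sum_n\Bigl|p_n(a)-\sum_i\tau_n(i)a_i\Bigr|\le7\epsilon N. \tag{11}
$$

*Step 3: the matrix.* Let $\rho_i:=\sum_n\tau_n(i)$, and let $\nu_i$ be 1 if the index $i$ was used and 0 otherwise. Choose $a$ with $a_i(\nu_i-\rho_i)=|\nu_i-\rho_i|$ for all $i$. Then (9) and (11) give $\sum_i|\nu_i-\rho_i|\le8\epsilon N$. Define
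$$
Q(n,s):=\frac{\tau_n(i_s)}{\max(1,\rho_{i_s})}\quad(s<n),\qquad Q(n,s):=0\quad(s\ge n).
$$
The row and column sums of $Q$ are at most 1. By (8) and the inequality $\epsilon N\ge1$,
$$
\sum_{n,s}Q(n,s)\ge\sum_i\min(\nu_i,\rho_i)-1\ge\max\Bigl(N,\sum_i\rho_i\Bigr)-9\epsilon N.
$$
So the entries of $Q$ sum to more than $3N/4$. Moreover, $Q$ is obtained from $\tau$ by removing total mass at most $9\epsilon N$.

Write $\bar a:=(a_{i_1},\dots,a_{i_N})$ and $p(a):=(p_1(a),\dots,p_N(a))$. By (11), $\|p(a)-Q\bar a\|_1\le16\epsilon N$. The second inequality in (9) now gives
$$
|\langle Q\bar a,\,\bar b-Q\bar b\rangle|\le(1+2\cdot16+16)\epsilon N\le\eta N.
$$
The indices $i_n$ are distinct, so $\bar a$ and $\bar b$ range over all sign vectors. By bilinearity, the bound holds on $[-1,1]^N$. This contradicts Lemma 3. ∎

### Proof of Theorem 2

We use locking sequences, an idea of L. and M. Blum [3]. Fix a strategy and a set $D\subseteq\mathbf Y$, and let $\sigma$ be a finite sequence of elements of $D$. Say that a pair $(u,v)$ is *locked at $\sigma$* if its basic tests satisfy
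$$
\Bigl|\sum_{n\le N}\Delta_nf\Bigr|\le\delta N/3
$$
on every sequence $y_1,\dots,y_N$ in $D$ that extends $\sigma$, including $\sigma$ itself. We need two facts.

**(A)** *If (1) holds on all sequences in $D$, then every pair is locked at some $\sigma$.*

Otherwise every finite sequence has an extension on which the inequality fails. Extending repeatedly, we obtain an infinite sequence on which one of the 17 tests violates (1).

**(B)** *For every $\sigma$ there is a number $m(\sigma)$ with the following property. Given $m(\sigma)$ triples and $m(\sigma)$ further coordinates, with all coordinates distinct and shattered by $D$, some pair formed from them is not locked at $\sigma$.*

Let $n_0$ be the length of $\sigma$, and put $N:=\max(n_0,10^8)$ and $m(\sigma):=8^{N^2+N}$. If all the pairs were locked at $\sigma$, their sums over the $N$ rounds following $\sigma$ would be at most $\delta(2n_0+N)/3\le\delta N$ in absolute value. This contradicts Lemma 4, applied to the strategy continued from $\sigma$.

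Now let $|T|=\aleph_2$. For each assertion of the theorem, suppose that the strategy exists. We first find a set $D$ that shatters all finite subsets of $T$, and a *countable* set $\mathcal S$ of sequences such that every pair is locked at some member of $\mathcal S$.

- If the strategy is uniformly calibrated, take $D:=\mathbf Y$, and let $\mathcal S$ consist of the finite repetitions of one fixed observation.
- If the strategy is calibrated and CH fails, identify $T$ with a subset of $[0,1]$. Let $D$ consist of the $\pm1$-valued step functions with finitely many jumps, all at rational points. Let $\mathcal S$ consist of all finite sequences in $D$, and use (A).

Choose a set $L$ of $\aleph_1$ triples and a set $R$ of $\aleph_2$ coordinates, with all coordinates distinct. Let $v\in R$. Since $L$ is uncountable, there is $\sigma_v\in\mathcal S$ at which $(u,v)$ is locked for infinitely many $u\in L$. Let $L_v$ be a set of $m(\sigma_v)$ such triples.

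There are only $\aleph_1$ possible values of $(\sigma_v,L_v)$. So infinitely many $v\in R$ share one value, which contradicts (B). ∎

### Proof of Theorem 3

(a) Suppose that the strategy is calibrated, and let $D$ be the set of step functions above, now on $T=[0,1]$. For each $\sigma$, the pairs locked at $\sigma$ form a measurable subset of $T^3\times T$. By (A), these countably many sets cover almost all of $T^3\times T$. So one of them has measure $\mu>0$.

Draw $m:=m(\sigma)$ triples and $m$ further coordinates independently at random. Two applications of Jensen's inequality show that all $m^2$ pairs are locked at $\sigma$ with probability at least $\mu^{m^2}$. Almost surely the coordinates are distinct and shattered by $D$. This contradicts (B).

(b) Suppose that the strategy satisfies (1) on all sequences of integers. It issues only countably many forecasts $P$ on such sequences. For each of them,
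$$
A\mapsto P(A)-\sum_{i\in A}P(\{i\})
$$
is a finitely additive measure that vanishes on finite sets. It is therefore positive on only countably many members of any almost disjoint family. Taking an uncountable almost disjoint family, we find an infinite $H\subseteq\mathbb N$ on which all these measures vanish.

Let $T$ be the set of subsets of $H$, with the coin-tossing measure. Map $\beta\mathbb N$ continuously into $\{\pm1\}^T$ by recording membership in the closure of each $A\in T$, and let $D$ be the image of $H$. The images of the forecasts satisfy (1) on all sequences in $D$. By the choice of $H$, their finite-dimensional distributions are Borel functions of the coordinates. Almost every finite tuple in $T$ is shattered by $D$. The argument of (a) involves only sequences in $D$, so it applies and gives a contradiction. ∎

## 5 Comparison with laws of probability

Defensive forecasting starts from a law of probability, expressed as a strategy for a third player, Skeptic. After seeing $P_n$, Skeptic chooses a function $g_n$ with $\int g_n\,\mathrm dP_n\le0$, and his capital changes by $g_n(y_n)$. He *can force* a property if he has a strategy that keeps his capital non-negative and makes it tend to infinity whenever the property fails.

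For metric compacts, Skeptic can force (1) for all tests simultaneously ([20], Theorem 5). That result does not extend to $\aleph_1$ coordinates.

**Proposition 1.** *If $T$ is uncountable and $\mathbf Y=\{0,1\}^T$, Skeptic cannot force the property that (1) holds for all tests.*

**Proof.** Let Forecaster always announce the Haar measure on $\{0,1\}^T$. This measure is completion regular ([11], §64): every measurable set contains a Baire set of the same measure. The set $\{g_n\le0\}$ has positive measure, so it contains a non-empty set determined by a countable set $T_n$ of coordinates.

Reality chooses $y_n$ in that set, with $y_n(t)=1$ for all $t\notin T_n$. Skeptic's capital never increases. But for any $t\notin\bigcup_nT_n$, the test $f:=y(t)$ has $\Delta_nf=1/2$ for all $n$. ∎

Thus Forecaster can guarantee, on every sequence, a form of agreement with the observations that Skeptic cannot force. The strategy of Theorem 1 meets the tests in an order, with later coordinates adapting more slowly than earlier ones.

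## 6 Conclusion

For observations with at most continuum many coordinates, the calibration theorem of [20] extends to $\aleph_1$ coordinates and no further. We end with three questions that the proofs leave open.

### More than continuum many coordinates

Theorems 1 and 2 settle uniform calibration for every $T$. For plain calibration one case remains: CH holds and $|T|\ge\aleph_2$. No countable set of observations then shatters all finite sets of coordinates, so the locking argument does not apply.

### Other observation spaces

By Lemma 1, every Hausdorff continuous image of $\{0,1\}^{\omega_1}$ has a uniformly calibrated strategy. By Theorem 3, $\beta\mathbb N$ has no calibrated strategy. It would be interesting to have a topological description of the compact spaces that have one.

### Randomization

Our lower bounds concern deterministic strategies. For a randomized strategy one can require that, with probability one, (1) holds for all tests simultaneously. We do not know how many coordinates can be forecast under this requirement.

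## References

[1] S. Ben-David, P. Hrubeš, S. Moran, A. Shpilka and A. Yehudayoff. Learnability can be undecidable. *Nature Machine Intelligence* 1, 2019.

[2] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics* 6, 1956.

[3] L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control* 28, 1975.

[4] M. Blum, M. Luby and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *Journal of Computer and System Sciences* 47, 1993.

[5] E. Dekel and Y. Feinberg. Non-Bayesian testing of a stochastic prediction. *Review of Economic Studies* 73, 2006.

[6] P. Erdős and A. Hajnal. On chromatic number of graphs and set-systems. *Acta Mathematica Academiae Scientiarum Hungaricae* 17, 1966.

[7] G. Farina and J. C. Perdomo. An efficient black-box reduction from online learning to multicalibration, and a new route to Φ-regret minimization. arXiv:2604.19592, 2026.

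[8] M. Fishelson, N. Golowich, M. Mohri and J. Schneider. High-dimensional calibration from swap regret. *NeurIPS*, 2025.

[9] M. Fishelson and M. Mohri. High-dimensional online calibration from harmonic weights. arXiv:2610.07740, 2026.

[10] D. P. Foster and S. Hart. Forecast hedging and calibration. *Journal of Political Economy* 129, 2021.

[11] P. R. Halmos. *Measure Theory*. Van Nostrand, 1950.

[12] S. M. Kakade and D. P. Foster. Deterministic calibration and Nash equilibrium. *COLT*, 2004.

[13] G. Kalai. A Fourier-theoretic perspective on the Condorcet paradox and Arrow's theorem. *Advances in Applied Mathematics* 29, 2002.

[14] G. Kun. On sofic approximations of Property (T) groups. arXiv:1606.04471, 2016.

[15] E. Lehrer. Any inspection is manipulable. *Econometrica* 69, 2001.

[16] W. Olszewski and A. Sandroni. A nonmanipulable test. *Annals of Statistics* 37, 2009.

[17] B. Peng. High dimensional online calibration in polynomial time. *FOCS*, 2025.

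[18] V. Perchet. Approachability, regret and calibration: implications and equivalences. arXiv:1301.2663, 2013.

[19] W. Sierpiński. *Hypothèse du continu*. Monografie Matematyczne 4, 1934.

[20] V. Vovk. Predictions as statements and decisions. arXiv:cs/0606093, 2006.

[21] V. Vovk, A. Takemura and G. Shafer. Defensive forecasting. *AISTATS*, 2005.
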